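# Horizon-free primal-dual learning for constrained MDPs with linear action-value functions

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many trajectories are needed to solve a feasible discounted constrained Markov decision process with an arbitrary state space and finitely many actions. We assume that the action-value functions of all stationary policies lie in $[0,1]$ and are exactly linear in $d$ known features. We prove that $\tilde O(d^6/\varepsilon^2)$ trajectories from the initial distribution yield, with high probability, a mixture policy whose optimality gap and constraint violations are at most $\varepsilon$. The effective horizon and the number of constraints enter only through logarithms. No simulator, coverage condition, or strict feasibility is needed. To our knowledge, this is the first horizon-free guarantee under this assumption, even without constraints. Counted in transitions, the bound is optimal in the horizon and the accuracy up to logarithms. The method is not computationally efficient, and its power of $d$ exceeds that of the lower bound.**

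## I. Introduction

Constrained Markov decision processes (constrained MDPs) [1] with large state spaces require function approximation. Ding and Jovanović [2] analyzed a primal-dual mirror descent method under the assumption that every policy has linear action-value functions. This *linear $Q^\pi$* assumption is weaker than linearity of the transition kernel. Their sample-based bound is of order $1/\varepsilon^4$ trajectories. It is also polynomial in the effective horizon $H=1/(1-\gamma)$, the number of actions, the inverse feasibility margin, and a distribution mismatch coefficient. They leave its tightening open.

Among these factors, the horizon is the most basic. Once values are scaled to $[0,1]$, must a longer horizon cost more trajectories [3]? For tabular and linear MDPs it costs at most logarithmic factors, but the proofs use the structure of the transition kernel. We show that linear action values are enough.

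**Our contribution:** Under exact linear $Q^\pi$ realizability, with finitely many actions and values in $[0,1]$, we solve a feasible constrained MDP to accuracy $\varepsilon$ from $\tilde O(d^6/\varepsilon^2)$ trajectories. These contain $\tilde O(d^6H/\varepsilon^2)$ transitions, and $\Omega(d^2H/\varepsilon^2)$ are necessary even with a simulator. Given a feasibility margin $\xi$, the output can be made exactly feasible at the cost of a factor $1/\xi^2$, which is also necessary. Without constraints, we obtain regret $\tilde O(d^3\sqrt K)$ over $K$ trajectories. These results concern samples, not computation, and constraints are not enforced during learning.

The main new tool is a rank test. Sums of features along a trajectory can be of order $H$, so we never estimate them. We check only that certain partially observed matrices of bounded quantities are close to having low rank. A wrong hypothesis may pass this test, but we show that the tests passed by later hypotheses limit how often earlier ones can have been too optimistic.

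**Related work:** For comparison, let rewards lie in $[0,1]$ and let $\bar\varepsilon=H\varepsilon$ be the unscaled accuracy. Our bound is then $\tilde O(d^6H^3/\bar\varepsilon^2)$ transitions.

With a local simulator and linear $Q^\pi$, the guarantee of [4] amounts to $\tilde O(d^2H^6/\bar\varepsilon^2)$ for unconstrained problems. That paper proves the lower bound $\Omega(d^2H^3/\bar\varepsilon^2)$ and leaves a gap in $H$. With a constraint, [5] needs order $\bar\varepsilon^{-3}$ simulator calls. For the smaller class of linear constrained MDPs, [6] obtains $\tilde O(d^2H^4/\bar\varepsilon^2)$ with a generative model; the tabular case is treated in [7]. We attain the optimal power of $H$ without a simulator, but with a larger power of $d$.

The closest work is [8], which learns unconstrained linear $Q^\pi$ problems online in $\tilde O(d^7H^{11}/\bar\varepsilon^2)$ steps. Its model has a finite horizon and stage-dependent weights, and it allows misspecification. We use its insight that the MDP becomes linear once states with equivalent actions are skipped. Computational questions are studied in [9], [10]. Horizon-free bounds are known for tabular MDPs [11], linear mixture MDPs [12], and linear MDPs [13], [14]. Our optimistic elimination follows [15]. The reduction of constraints to a game, and the use of cutting planes in the dual, follow [16], [17].

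**Paper organization:** Section II gives the model and its structure. Section III presents the method and the main theorem. Section IV treats exact feasibility, lower bounds, and regret, and Section V lists open questions. Proofs are in the Appendix.

## II. Preliminaries

Let $S$ be a measurable state space, $A$ a finite action set, $P$ a transition kernel, $\rho$ an initial distribution, and $\gamma\in[0,1)$. There are $m+1$ nonnegative measurable signals on $S\times A$: a reward $r_0$ and utilities $r_1,\dots,r_m$. Their discounted value functions under a policy $\pi$ are $V_i^\pi$ and $Q_i^\pi$. We write $\mathbf V^\pi=(V_i^\pi(\rho))_{i=0}^m$. Given thresholds $b_i\in[0,1]$, the problem is

$$\underset{\pi}{\text{maximize}}\;\;V_0^\pi(\rho)\quad\text{subject to}\quad V_i^\pi(\rho)\ge b_i,\;\; i=1,\dots,m, \tag{1}$$

over all history-dependent randomized policies. We assume that (1) is feasible and denote its value by $V^\star$. A *mixture* draws one policy at random and follows it throughout.

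*Assumption 1 (Bounded Linear Action Values):* There is a known bounded measurable map $\phi:S\times A\to\mathbb R^d$ such that, for every stationary randomized policy $\pi$ and every $i$,
$$Q_i^\pi=\langle\phi,w_i^\pi\rangle\ \text{ for some } w_i^\pi\in\mathbb R^d,\qquad Q_i^\pi\le1 .$$

Signals in $[0,1]$ satisfy the upper bound after multiplication by $1-\gamma$. Separate feature maps for different signals, as in [2], can be concatenated, with $d$ their total dimension.

The learner observes only *episodes*. An episode $\tau$ starts at $s_0\sim\rho$, reveals the states and signals along the way, and ends after each step with probability $1-\gamma$. Its length $\ell$ has mean $H$. For a function $F$ on $S\times A$, let
$$F[\tau]:=\sum_{h<\ell}F(s_h,a_h),$$
so that $\mathbb E^\pi r_i[\tau]=V_i^\pi(\rho)$. The notation $\tilde O$ hides powers of logarithms of the parameters, including $H$, $m+1$, and the inverse failure probability. It hides no dependence on $|S|$ or $|A|$.

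We may assume that the features span $\mathbb R^d$. Define
$$Q_\theta:=\langle\phi,\theta\rangle,\qquad \|\theta\|:=\sup|Q_\theta|,\qquad \Theta:=\{\theta:0\le Q_\theta\le1\}.$$
Let $\pi_\theta$ be greedy for $Q_\theta$, with ties broken in a fixed order. The *gap* and the *range* of $\theta$ are
$$G_\theta(s,a):=\max_{a'}Q_\theta(s,a')-Q_\theta(s,a),\qquad o_\theta(s):=\max_aG_\theta(s,a).$$
Both are $2$-Lipschitz in $\theta$, and $o_\theta(s)$ is a seminorm in $\theta$.

Let $\Delta$ be the probability simplex in $\mathbb R^{m+1}$, and let $r_\lambda:=\sum_i\lambda_ir_i$ for $\lambda\in\Delta$. The MDP with reward $r_\lambda$ has a stationary optimal policy, so its optimal action-value function is $Q_{\theta_\lambda}$ for some $\theta_\lambda\in\Theta$. Let $v_\lambda$ be its optimal value at $\rho$. The performance difference identity reads

$$v_\lambda=\mathbb E^\pi\,(r_\lambda+G_{\theta_\lambda})[\tau]\qquad\text{for every }\pi. \tag{2}$$

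Applied to the uniform policy $\pi^0$, the same identity gives

$$V_i^\pi(\rho)=V_i^{\pi^0}(\rho)+\big\langle\mathbb E^\pi(\phi-\bar\phi)[\tau],\,w_i^{\pi^0}\big\rangle, \tag{3}$$

where $\bar\phi(s)$ is the average of $\phi(s,\cdot)$. Hence the vectors $\mathbf V^\pi$ lie in an affine space of dimension at most $d$.

### A. Useful Problem Properties

Lemma 1 is a discounted counterpart of the finite-horizon structure found in [8]; see Appendix A.

*Lemma 1 (Decision States):* Let Assumption 1 hold. There is a measurable set $D\subseteq S$ with two properties.

1. For $s\notin D$, $Q_i^\pi(s,\cdot)$ is constant for every $i$ and every stationary $\pi$.
2. For every measurable $F:S\to[0,1]$ there are $W:S\to[0,1]$ and $w\in\Theta$ such that $W=F$ on $D$, $\gamma PW=Q_w$, and $Q_w(s,\cdot)=W(s)$ for $s\notin D$.

The set $D$ is unknown to the learner. Lemma 2, proved in Appendix B, shows that the gap collected inside $D$ has nearly low rank, even if episodes are occasionally stopped early. A stopping time $T\le\ell$ may depend on the current state and action.

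*Lemma 2 (Low Rank under Stopping):* Let Assumption 1 hold, and fix a measurable $\chi:S\to[0,1]$ that vanishes outside $D$. There are vectors $x(\pi,T),\,y(\theta)\in\mathbb R^{2d+1}$ such that, for all policies $\pi$, stopping times $T$, and $\theta\in\Theta$,
$$0\;\le\;\langle x(\pi,T),y(\theta)\rangle-\mathbb E^\pi\sum_{h<T}\chi(s_h)G_\theta(s_h,a_h)\;\le\;\mathbb P^\pi(T<\ell).$$

We also use a form of the standard elliptical potential argument [18]; see Appendix C. Say that $x$ is *$\nu$-spanned* by $x_1,\dots,x_k$ if $\|x-\sum_j\alpha_jx_j\|\le\nu$ for some $\alpha$ with $\|\alpha\|_2\le1$.

*Lemma 3 (Counting):* Let $x_1,\dots,x_N$ have norm at most $\beta$ in a normed space of dimension at most $q$. If none of them is $\nu$-spanned by its predecessors, then $N\le q\log_2(1+N\beta^2/\nu^2)$.

## III. Method and Theory

We combine an optimistic primal step with a cutting-plane dual step. All primal steps share one record of episodes.

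### A. Rank-Tested Primal-Dual Method

Fix a tolerance $\eta\in(0,1]$ and a failure probability $\delta\in(0,1)$. Let $\iota$ be an integer with
$$\iota\ge c\log\frac{2dH(m+1)}{\eta\delta},$$
where $c$ is a sufficiently large absolute constant. Unless stated otherwise, take the smallest such integer. Set

$$R=d\iota,\quad J=d^2\iota^4,\quad n=\Big\lceil\frac{d^4\iota^9}{\eta^2}\Big\rceil,\quad L=\lceil H\iota\rceil,\quad \nu=\frac1{nL},\quad \sigma=\frac{\eta}{2\sqrt J}. \tag{4}$$

In round $j$ the learner picks $\theta_j\in\Theta$ and records a batch of $n$ episodes of $\pi_j:=\pi_{\theta_j}$. Let $\hat{\mathbb E}_j$ be the average over this batch, and let $\mathbb E_j$ and $\mathbb P_j$ refer to a fresh episode of $\pi_j$. Put $\hat{\mathbf V}_j:=(\hat{\mathbb E}_j\,r_i[\tau])_{i=0}^m$.

A natural method keeps the pairs $(v,\theta)$ that satisfy (2) on the data and runs the most optimistic one. It succeeds quickly when the matrix $\mathbb E_j\,G_{\theta_k}[\tau]$ has low rank. Assumption 1 does not ensure this, because a wrong $\theta$ can collect gap outside $D$. However, a candidate $u$ for $\theta_\lambda$ asserts that every state with $o_u(s)>0$ belongs to $D$. We test a consequence of that assertion. Define

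$$\chi_u(s):=\min\Big\{1,\frac{o_u(s)}{\nu}\Big\},\qquad \mathcal X(u):=\Big\{\chi_u\prod_{i=1}^R(1-\chi_{u_i}):u_1,\dots,u_R\in\Theta\Big\}.$$

A weight in $\mathcal X(u)$ selects states where $u$ distinguishes between actions and $u_1,\dots,u_R$ nearly do not. Shorter products are included, since $\chi_0=0$.

After $t$ rounds, the confidence set $\mathcal C_t(\lambda)$ consists of the pairs $(v,\theta)\in[0,1]\times\Theta$ that meet three conditions.

- **(C1) Consistency.** $\big|v-\hat{\mathbb E}_j(r_\lambda+G_\theta)[\tau]\big|\le2\sigma$ for all $j\le t$.
- **(C2) Light tails.** $\sum_\tau\big(G_\theta[\tau]-\iota\big)_+\le d\iota$, where the sum is over all recorded episodes.
- **(C3) Rank test.** For every $\chi\in\mathcal X(\theta)$ there is a matrix $M\in[0,2H]^{t\times t}$ of rank at most $2d+1$ such that
$$\sum_{j\le k}\Big(\hat{\mathbb E}_j(\chi G_{\theta_k})[\tau]-M_{jk}\Big)^2\le\frac{\eta^2}{R^2}\qquad\text{for every }k\le t. \tag{5}$$

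In (C3), the candidate $\theta$ supplies only the weight, while the gaps belong to past iterates. Only entries with $j\le k$ are compared, because the gap of $\theta_k$ can be of order $H$ on later batches. By continuity and compactness, $\mathcal C_t(\lambda)$ is compact.

**Algorithm 1** Optimistic Primal Step

1. **Input:** $\lambda\in\Delta$ and the shared record of $t$ rounds.
2. Choose $(v,\theta)\in\mathcal C_t(\lambda)$ with the largest $v$.
3. Increase $t$ by one, set $(\lambda_t,v_t,\theta_t)=(\lambda,v,\theta)$, and record $n$ episodes of $\pi_t$.
4. If $v_t-\langle\lambda_t,\hat{\mathbf V}_t\rangle>6\eta$, call the round a *surprise* and go to line 2. Otherwise return $t$.

The dual step tests a reward target $b_0\in[0,1]$. Write $\mathbf b=(b_0,\dots,b_m)$ and $\hat y_j:=\hat{\mathbf V}_j-\mathbf b$. To avoid a factor of $m$, we compute centroids in a small set of coordinates $I$ that grows when needed.

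**Algorithm 2** Cutting-Plane Dual Step

1. **Initialization:** $\Lambda=\Delta$ and $I=\emptyset$.
2. Let $\mathcal K=\{(\langle\lambda,\hat y_j\rangle)_{j\in I}:\lambda\in\Lambda\}+[-\sigma,\sigma]^I$. Choose $\lambda\in\Lambda$ whose image is within $\sigma$ of the centroid of $\mathcal K$ in each coordinate. If $I=\emptyset$, choose any $\lambda\in\Lambda$.
3. Call Algorithm 1 with $\lambda$ and obtain $t$. If $\langle\lambda,\hat y_t\rangle<-6\eta$, **reject** $b_0$ and stop.
4. Replace $\Lambda$ by $\{\lambda'\in\Lambda:\langle\lambda',\hat y_t\rangle\le-12\eta\}$.
5. If $\hat y_t$ is not $2\eta$-spanned by $(\hat y_j)_{j\in I}$ in $\|\cdot\|_\infty$, add $t$ to $I$.
6. If $\Lambda\ne\emptyset$, go to line 2. Otherwise **accept** $b_0$ and return a mixture of the policies obtained in line 3, with weights $p$ such that $\sum_tp_t\hat y_t\ge-12\eta$ in every coordinate.

The full method runs Algorithm 2 with $b_0=0$ and then bisects $b_0\in[0,1]$ to precision $\eta$. It outputs the mixture for the largest accepted target. It aborts if a confidence set is empty, if an episode would exceed $L$ steps, or if more than $J$ rounds are requested. All selections are made measurably.

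*Remark 1:* The optimization in Algorithm 1 is nonconvex, and we know no polynomial-time implementation. It uses only the record and the known features.

### B. Sample Complexity Analysis

Call a run *admissible* if it has at most $J$ rounds and each round $k$ chooses, based on the past, some $\lambda_k\in\Delta$ and $(v_k,\theta_k)\in\mathcal C_{k-1}(\lambda_k)$. Lemma 4 shows that the true parameters are never discarded; see Appendix D.

*Lemma 4 (Optimism):* Let Assumption 1 hold. In any admissible run, with probability at least $1-\delta$:

- every episode has length at most $L$;
- $\|\hat{\mathbf V}_j-\mathbf V^{\pi_j}\|_\infty\le\sigma$ for all $j$;
- $(v_\lambda,\theta_\lambda)\in\mathcal C_t(\lambda)$ for all $t$ and all $\lambda\in\Delta$.

The delicate part is (C3). An event too rare to appear in the data can add order $H$ to a gap sum, so empirical gaps need not be close to their expectations. We compare them with stopped episodes instead, for which Lemma 2 still gives low rank.

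The central step bounds the number of surprises; see Appendix E.

*Lemma 5 (Few Surprises):* On the event of Lemma 4, at most $6d^2\iota^2$ rounds are surprises.

The proof reads the run backward. All but $R$ iterates are nearly spanned by selected later ones. The gap of such an iterate is therefore concentrated on states where one of those later iterates distinguishes between actions. Each later iterate has passed (C3), whether or not it is correct. This splits the gap matrix into at most $R$ pieces of rank $O(d)$, up to a small error.

Lemma 6 controls the dual step; see Appendix F.

*Lemma 6 (Dual Step):* On the event of Lemma 4, Algorithm 2 makes at most $d\iota^2$ calls to Algorithm 1. If it rejects, then $V^\star\le b_0$. If it accepts, its mixture $\hat\pi$ exists and satisfies $\mathbf V^{\hat\pi}\ge\mathbf b-13\eta$ in every coordinate.

Together these give the main result; see Appendix G.

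*Theorem 7 (Horizon-Free Bound):* Let Assumption 1 hold, let (1) be feasible, and let $\varepsilon,\delta\in(0,1)$. With $\eta=\varepsilon/14$, the method uses at most
$$nJ=O\Big(\frac{d^6}{\varepsilon^2}\log^{13}\frac{2dH(m+1)}{\varepsilon\delta}\Big)$$
episodes, and at most $nJL=\tilde O(d^6H/\varepsilon^2)$ transitions. With probability at least $1-\delta$, it returns a mixture $\hat\pi$ of $\tilde O(d)$ deterministic stationary policies such that

$$V^\star-V_0^{\hat\pi}(\rho)\le\varepsilon, \tag{6a}$$
$$b_i-V_i^{\hat\pi}(\rho)\le\varepsilon,\qquad i=1,\dots,m. \tag{6b}$$

Thus, at fixed accuracy and dimension, polylogarithmically many episodes in $H$ suffice to learn a policy that makes about $H$ decisions per episode.

## IV. Exact Feasibility, Lower Bounds, and Regret

*Assumption 2 (Strict Feasibility):* For a known $\xi\in(0,1]$, some policy $\bar\pi$ has $V_i^{\bar\pi}(\rho)\ge b_i+\xi$ for all $i\ge1$.

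Mixing any feasible policy with $\bar\pi$, with weight $\varepsilon/2$ on $\bar\pi$, loses at most $\varepsilon/2$ in reward and meets the thresholds $b_i+\varepsilon\xi/2$. Applying Theorem 7 to these thresholds, with accuracy $\varepsilon\xi/2$, gives the following.

*Corollary 8 (Zero Violation):* Under Assumptions 1 and 2, $\tilde O(d^6/(\varepsilon\xi)^2)$ episodes, containing $\tilde O(d^6H/(\varepsilon\xi)^2)$ transitions, yield a feasible mixture satisfying (6a) with probability at least $1-\delta$.

The lower bounds below are essentially those of [4], [6]. Appendix H gives a short proof that covers history-dependent outputs, including mixtures.

*Proposition 9 (Lower Bounds):* Let $d\ge6$, $\gamma\ge1/2$, $\varepsilon\le1/360$, $\xi\le1/8$, $\delta\le1/8$, and $m=1$. Consider an algorithm that draws at most $N$ transitions, possibly from a simulator.

1. If it achieves (6) with probability $1-\delta$ on all feasible instances satisfying Assumption 1, then $N=\Omega(d^2H/\varepsilon^2)$.
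2. If it achieves (6a) and exact feasibility with probability $1-\delta$ on all instances satisfying Assumptions 1 and 2, then $N=\Omega(d^2H/(\varepsilon\xi)^2)$.

In this range, our transition counts are therefore optimal in $H$, $\varepsilon$, and $\xi$ up to logarithms.

Running the primal step at several tolerances also controls the loss during learning; see Appendix I.

*Theorem 10 (Horizon-Free Regret):* Let Assumption 1 hold with $m=0$. Given $K$ and $\delta$, there is an algorithm whose policies $\pi^{(1)},\dots,\pi^{(K)}$ in $K$ episodes satisfy, with probability at least $1-\delta$,
$$\sum_{k=1}^K\big(V^\star-V_0^{\pi^{(k)}}(\rho)\big)=\tilde O(d^3\sqrt K).$$

## V. Conclusion

When all stationary policies have exactly linear action values in $[0,1]$, a discounted constrained MDP with finitely many actions can be learned from a number of episodes that is polylogarithmic in the horizon and in the number of constraints. The gap between $d^6$ and $d^2$ remains open. So do an efficient version of the rank test, an extension to misspecified features, and a horizon-free $\sqrt K$ bound on both regret and constraint violation.

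## Appendix

Throughout, $\lesssim$ hides absolute constants that do not depend on $c$. We take $c$ so large that each of the finitely many polynomials in $n,J,L,m+1,1/\eta,1/\delta$ that arise below has logarithm at most $\iota/100$. This is possible because those logarithms are $O(\iota/c+\log\iota)$.

### A. Proof of Lemma 1

Let $\mathcal U$ be the span of all $Q_i^\pi$ with $\pi$ stationary. It has dimension at most $d$, so it is closed under pointwise limits. Choose a basis among the functions $Q_i^\pi$. Let $D$ be the set of states at which some basis function depends on the action. Every element of $\mathcal U$ is then constant in the action outside $D$, which proves part 1.

Let $P^\pi$ be the state kernel of $\pi$, and let $N^\pi:=(I-\gamma P^\pi)^{-1}$ act on bounded measurable functions. We claim that

$$\gamma PN^{\pi^0}f\in\mathcal U\quad\text{for every bounded measurable $f$ vanishing outside }D. \tag{7}$$

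By linearity, we may assume that $f$ vanishes wherever one fixed basis function $Q_i^\pi$ is constant in the action. For $t\in[0,1]$, put
$$\pi^t:=(1-t)\pi^0+t\pi,\qquad g_t(s):=\max_aQ_i^{\pi^t}(s,a)-V_i^{\pi^t}(s).$$
For $t<1$ the policy $\pi^t$ has full support. Thus $g_t(s)>0$ exactly when $Q_i^{\pi^t}(s,\cdot)$ is not constant.

Fix a measurable $\omega:S\to[0,1]$ and $\kappa\in(0,1]$. Let $\pi'$ act greedily for $Q_i^{\pi^t}$ with probability $\kappa\omega(s)$, and follow $\pi^t$ otherwise. The performance difference identity gives
$$Q_i^{\pi'}-Q_i^{\pi^t}=\kappa\,\gamma PN^{\pi'}(\omega g_t).$$
Dividing by $\kappa$ and letting $\kappa\to0$ shows that $\gamma PN^{\pi^t}(\omega g_t)\in\mathcal U$. By linearity this holds for every bounded measurable $\omega$. Take $\omega=(f/g_t)\mathbf 1\{g_t>1/k\}$ and let $k\to\infty$. Bounded convergence yields

$$\gamma PN^{\pi^t}\big(f\,\mathbf 1\{g_t>0\}\big)\in\mathcal U. \tag{8}$$

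Suppose that $f(s)\ne0$. For some $a,a'$, the function $t\mapsto Q_i^{\pi^t}(s,a)-Q_i^{\pi^t}(s,a')$ is nonzero at $t=1$. It is analytic on an open interval containing $[0,1]$, because $I-\gamma P^{\pi^t}$ is affine in $t$ and invertible on $[0,1]$. Its zeros are therefore isolated, and $g_t(s)>0$ for all sufficiently small $t>0$. Hence $f\mathbf 1\{g_t>0\}\to f$ pointwise as $t\downarrow0$, while $N^{\pi^t}\to N^{\pi^0}$ in operator norm. Passing to the limit in (8) proves (7).

Given $F$, let $W(s):=\mathbb E^{\pi^0}[\gamma^{T_D}F(s_{T_D})\,|\,s_0=s]$. Here $T_D\ge0$ is the first time in $D$ of the unterminated chain, and the integrand is zero if $T_D=\infty$. Then $0\le W\le1$ and $W=F$ on $D$. Moreover, $f:=W-\gamma P^{\pi^0}W$ vanishes outside $D$.

Since $W=N^{\pi^0}f$, (7) gives $\gamma PW=Q_w\in\mathcal U$, and $w\in\Theta$ because $0\le\gamma PW\le1$. For $s\notin D$, the function $Q_w(s,\cdot)$ is constant and has average $W(s)$. This proves part 2. ∎

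### B. Proof of Lemma 2

Apply Lemma 1 to $F(s)=\chi(s)\max_aQ_\theta(s,a)$. At every state-action pair,
$$\chi G_\theta=(W-\gamma PW)+\mathbf 1_DQ_w-\chi Q_\theta .$$
Indeed, on $D$ this follows from $W=F$, and outside $D$ both sides vanish.

The event $\{h<T\}$ is determined by the history through $(s_h,a_h)$. Therefore
$$\mathbb E^\pi\big[\mathbf 1\{h<T\}\,\gamma PW(s_h,a_h)\big]=\mathbb E^\pi\big[\mathbf 1\{h<T,\,h+1<\ell\}\,W(s_{h+1})\big].$$
Summing over $h$ gives
$$\mathbb E^\pi\sum_{h<T}(W-\gamma PW)(s_h,a_h)=W(\rho)-\mathbb E^\pi\big[W(s_T)\mathbf 1\{T<\ell\}\big].$$
The last expectation lies in $[0,\mathbb P^\pi(T<\ell)]$. The lemma follows with $y(\theta)=(W(\rho),w,-\theta)$ and
$$x(\pi,T)=\Big(1,\;\mathbb E^\pi\sum_{h<T}\mathbf 1_D(s_h)\phi(s_h,a_h),\;\mathbb E^\pi\sum_{h<T}\chi(s_h)\phi(s_h,a_h)\Big).\qquad∎$$

### C. Proof of Lemma 3

We may assume that the dimension is $q$. By John's theorem, there is a Euclidean norm with $\|x\|\le|x|\le\sqrt q\,\|x\|$. In its coordinates, let $B_k=\nu^2I+\sum_{j<k}x_jx_j^\top$, $z=B_k^{-1}x_k$, and $\alpha_j=\langle x_j,z\rangle$. Then
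$$x_k=\sum_{j<k}\alpha_jx_j+\nu^2z,\qquad \|\alpha\|_2^2+\nu^2|z|^2=x_k^\top B_k^{-1}x_k.$$
The last quantity exceeds $1$, since otherwise $x_k$ would be $\nu$-spanned. Thus $\det B_{k+1}\ge2\det B_k$. Bounding the determinant through the trace gives $2^N\le(1+N\beta^2/\nu^2)^q$. ∎

### D. Proof of Lemma 4

For the analysis, a batch interrupted by a long episode is completed, and rounds that never occur contribute zero to all sums. Given the past, the episodes of a batch are i.i.d. Every subset of $\Theta$ contains a $\nu^2$-net of size at most $(3/\nu^2)^d\le e^{d\iota/100}$. We exclude six events below, each of probability at most $\delta/6$.

*Step 1: lengths.* Some episode is longer than $L$ with probability at most $nJ\gamma^L\le nJe^{-\iota}$. We exclude this event.

*Step 2: values and (C1).* Let $F$ be $r_i$ or $G_{\theta_\lambda}$, and let $Z_h$ be its sum from step $h$ to the end of the episode. Under $\pi_j$, given the history through $(s_h,a_h)$, the mean of $Z_h$ is at most $1$. For $r_i$ this is Assumption 1. For $G_{\theta_\lambda}$, the mean is the optimal value at $s_h$ minus a nonnegative action value.

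Since $Z_h^k\le k\sum_{h'\ge h}F(s_{h'},a_{h'})Z_{h'}^{k-1}$, induction on the conditional moments gives $\mathbb E_jZ_0^k\le k!$. Consequently,

$$\mathbb E_je^{Z_0/2}\le2,\qquad \mathbb E_je^{x(Z_0-\mathbb E_jZ_0)}\le e^{2x^2}\quad\text{for }|x|\le\tfrac12. \tag{9}$$

A batch average thus deviates from its mean by more than $\sigma/2$ with probability at most $2e^{-n\sigma^2/32}$, where $n\sigma^2\ge d^2\iota^5/4$.

Take one union bound over batches and signals, and another over batches and a net of $\{\theta_\lambda:\lambda\in\Delta\}$. Passing from the net to all $\theta_\lambda$ costs at most $4\nu^2L\le\sigma/2$. All these averages are then accurate to $\sigma$, and (C1) follows from (2).

*Step 3: (C2).* For $Z=G_{\theta_\lambda}[\tau]$, (9) gives $\mathbb E_je^{(Z-\iota)_+/2}\le1+2e^{-\iota/2}$. The product of these bounds over $nJ$ episodes is at most $2$. Hence
$$\mathbb P\Big(\sum_\tau(Z-\iota)_+>d\iota/2\Big)\le2e^{-d\iota/4}.$$
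Take a union bound over the same net. Discretization adds at most $2nJL\nu^2\le1$, which proves (C2).

*Step 4: clipped gaps.* For $\theta\in\Theta$ and $\chi\in\bigcup_{u\in\Theta}\mathcal X(u)$, let
$$Z_{\chi,\theta}:=\min\{2\iota,(\chi G_\theta)[\tau]\}.$$
This function is specified by $R+2$ points of $\Theta$. Restricting them to a net leaves at most $e^J$ functions. For each of these and each fixed unit vector $\alpha\in\mathbb R^J$, the Azuma–Hoeffding inequality gives
$$\mathbb P\Big(\sum_j\alpha_j(\hat{\mathbb E}_j-\mathbb E_j)Z_{\chi,\theta}>3\iota\sqrt{J/n}\Big)\le e^{-9J/2}.$$
Take a union bound over these functions and over a $1/2$-net of the unit sphere, of size at most $5^J$.

Moving each of the $R+2$ points by $\nu^2$ changes $\chi G_\theta$ by at most $(2R+4)\nu$. It therefore changes each empirical or true mean by at most $(2R+4)/n$. For all $\chi$ and $\theta$, we obtain

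$$\Big(\sum_j\big((\hat{\mathbb E}_j-\mathbb E_j)Z_{\chi,\theta}\big)^2\Big)^{1/2}\lesssim\iota\sqrt{\frac Jn}+\frac{R\sqrt J}{n}. \tag{10}$$

*Step 5: stopping is rare.* Fix $t$ and the realized iterates $\theta_1,\dots,\theta_t$. On a fresh episode of $\pi_j$, let $T_j$ be the first $h$ such that
$$\sum_{h'\le h}G_{\theta_k}(s_{h'},a_{h'})>2\iota\quad\text{for some }k\in\{j,\dots,t\},$$
and let $T_j=\ell$ if there is none. Put $p_j:=\mathbb P_j(T_j<\ell)$. We show that, for all $t$,

$$\sum_{j\le t}p_j\lesssim\frac{Jd\iota}{n}. \tag{11}$$

First fix a deterministic tuple $(\theta'_1,\dots,\theta'_t)$ from a net of $\Theta$. Call an episode of $\pi_j$ *bad* if $\ell\le L$ and $G_{\theta'_k}[\tau]>3\iota/2$ for some $k\in\{j,\dots,t\}$. Let $B$ count the bad episodes in the first $t$ batches, and let $\bar B:=n\sum_{j\le t}\mathbb P_j(\text{bad})$.

A Bernoulli variable $X$ with mean $p$ satisfies $\mathbb Ee^{-X}\le e^{-p/2}$. Successive conditioning gives $\mathbb Ee^{\bar B/2-B}\le1$. There are at most $Je^{Jd\iota/100}$ tuples, counting all $t$. By Markov's inequality and a union bound, we may assume that all of them satisfy
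$$\bar B\le2B+Jd\iota.$$

Now take the tuple that approximates the realized iterates. A recorded bad episode of batch $j$ has $G_{\theta_k}[\tau]>5\iota/4$ for some $k\in\{j,\dots,t\}$. In fact $k>j$, because $G_{\theta_j}$ vanishes along $\pi_j$. Since $\theta_k$ satisfied (C2) when it was chosen, each $k$ accounts for at most $4d$ such episodes. Thus $B\le4dJ$.

A fresh episode with $T_j<\ell$ is bad or longer than $L$. Hence $\sum_jp_j\le\bar B/n+Je^{-\iota}$, which proves (11).

*Step 6: (C3).* Let $\chi\in\mathcal X(\theta_\lambda)$. By part 1 of Lemma 1, $o_{\theta_\lambda}$ vanishes outside $D$, and so does $\chi$. Using Lemma 2, define
$$M_{jk}:=\langle x(\pi_j,T_j),y(\theta_k)\rangle,\qquad j,k\le t.$$
The stopping time $T_j$ is the same for all columns, so $M$ has rank at most $2d+1$. By Lemma 2, its entries lie in $[0,H+1]\subseteq[0,2H]$.

Let $j\le k$. The stopped sum $\sum_{h<T_j}\chi G_{\theta_k}$ and the variable $Z_{\chi,\theta_k}$ both lie in $[0,2\iota]$, and they agree when $T_j=\ell$. Therefore
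$$|M_{jk}-\mathbb E_jZ_{\chi,\theta_k}|\le(2\iota+1)p_j.$$
By (C2) for $\theta_k$, and because its gap vanishes on batch $k$,
$$\sum_{j\le k}\big|\hat{\mathbb E}_j(\chi G_{\theta_k})[\tau]-\hat{\mathbb E}_jZ_{\chi,\theta_k}\big|\le\frac{d\iota}n.$$
Combine these two bounds with (10), (11), and (4). The square root of the left side of (5) is
$$\lesssim\;\iota\sqrt{\frac Jn}+\frac{R\sqrt J}n+\frac{Jd\iota^2}n\;\lesssim\;\frac{\eta}{d\iota^{3/2}}.$$
For large $c$, it is at most $\eta/R$. ∎

### E. Proof of Lemma 5

Let the run have $t\le J$ rounds. For $j\le k$, define
$$E_{jk}:=v_k-\langle\lambda_k,\hat{\mathbf V}_j\rangle-\hat{\mathbb E}_jG_{\theta_k}[\tau].$$
By (C1), and because $G_{\theta_k}$ vanishes along $\pi_k$,

$$\sum_{j<k}E_{jk}^2\le\eta^2\ \text{ for all }k,\qquad E_{kk}>6\eta\ \text{ if $k$ is a surprise}. \tag{12}$$

*Step 1: backward selection.* Scan $k=t,t-1,\dots,1$. Select round $k$ if $\theta_k$ is not $\nu$-spanned by the iterates already selected. By Lemma 3, at most $d\log_2(1+J/\nu^2)\le R$ rounds are selected. Call them $t_1>t_2>\cdots$, and set
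$$u_i:=\theta_{t_i},\qquad \chi^i:=\chi_{u_i}\prod_{l<i}(1-\chi_{u_l})\in\mathcal X(u_i).$$

The iterate $u_i$ passed (C3) on the first $t_i-1$ rounds. That test covers every weight in $\mathcal X(u_i)$. It therefore covers $\chi^i$, although $\chi^i$ involves later iterates. Let $M^i$ be a matrix that the test provides for $\chi^i$, padded with zeros to size $t\times t$.

*Step 2: splitting a column.* Let $k$ be an unselected round. Telescoping gives
$$\sum_{i:\,t_i>k}\chi^i=1-\prod_{i:\,t_i>k}(1-\chi_{u_i}).$$
Wherever the product is positive, $o_{u_i}(s)<\nu$ for all $i$ with $t_i>k$. These $u_i$ $\nu$-span $\theta_k$, so at such states
$$G_{\theta_k}(s,a)\le o_{\theta_k}(s)\le(R+2)\nu.$$
Episodes have length at most $L$, and hence

$$\Big|\hat{\mathbb E}_jG_{\theta_k}[\tau]-\sum_{i:\,t_i>k}\hat{\mathbb E}_j(\chi^iG_{\theta_k})[\tau]\Big|\le\frac{R+2}{n}. \tag{13}$$

*Step 3: one low-rank matrix.* Let $M^0_{jk}:=v_k-\langle\lambda_k,\mathbf V^{\pi_j}\rangle$. By (3), $M^0$ has rank at most $d+1$. The matrix
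$$M:=M^0-\sum_{i\ge1}M^i$$
has rank at most $d+1+R(2d+1)\le5dR$, and its entries are bounded by $3HR$ in absolute value.

Fix an unselected $k$. If $t_i>k$, column $k$ of $M^i$ satisfies (5). If $t_i<k$, that column is zero. Together with (13) and the accuracy of $\hat{\mathbf V}_j$, this gives

$$\Big(\sum_{j\le k}(E_{jk}-M_{jk})^2\Big)^{1/2}\le\sigma\sqrt J+R\cdot\frac\eta R+\frac{(R+2)\sqrt J}n\le2\eta. \tag{14}$$

*Step 4: counting.* If $k$ is an unselected surprise, then (12) and (14) imply
$$\Big(\sum_{j<k}M_{jk}^2\Big)^{1/2}\le3\eta,\qquad M_{kk}>4\eta.$$
Any combination of earlier rows with $\|\alpha\|_2\le1$ has $k$th entry at most $3\eta$. So row $k$ of $M$ is not $\eta$-spanned by earlier rows in $\|\cdot\|_\infty$.

Lemma 3, applied to these rows in the row space of $M$, bounds the number of unselected surprises by $5dR\iota$. Adding the selected rounds gives at most $R+5dR\iota\le6d^2\iota^2$ surprises. ∎

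### F. Proof of Lemma 6

*Correctness.* By Lemma 4, a round $t$ returned for $\lambda$ satisfies
$$\langle\lambda,\hat{\mathbf V}_t\rangle\ge v_t-6\eta\ge v_\lambda-6\eta.$$
Rejection thus implies $v_\lambda<\langle\lambda,\mathbf b\rangle$. No policy then satisfies $\mathbf V^\pi\ge\mathbf b$, so $V^\star\le b_0$.

If $\Lambda$ becomes empty, then $\max_t\langle\lambda,\hat y_t\rangle>-12\eta$ for every $\lambda\in\Delta$, where $t$ ranges over the rounds obtained in line 3. The minimax theorem provides the weights in line 6. Since $\sigma\le\eta$, the mixture satisfies $\mathbf V^{\hat\pi}\ge\mathbf b-13\eta$.

*Size of $I$.* By (3), the vectors $y_j:=\mathbf V^{\pi_j}-\mathbf b$ lie in a subspace of dimension at most $d+1$, and $\|y_j\|_\infty\le1$. Suppose that $y_t$ is $\sigma$-spanned by $(y_j)_{j\in I}$. The same coefficients then approximate $\hat y_t$ from $(\hat y_j)_{j\in I}$ within $2\sigma+\sigma\sqrt J\le2\eta$, so $t$ is not added. Lemma 3 therefore gives $|I|\le d\iota$.

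*Number of calls.* While $\Lambda\neq\emptyset$, the potential $\operatorname{vol}(\mathcal K)/(2\sigma)^{|I|}$ is at least $1$. It starts at $1$, with the usual convention in dimension zero. A call that enlarges $I$ multiplies it by at most $3/\sigma$, because the new body lies in $\mathcal K\times[-3,3]$.

Consider a call that neither enlarges $I$ nor ends the algorithm, and let $\alpha$ be the spanning coefficients from line 5. If $z$ is within $\sigma$ of the image of $\lambda'\in\Delta$ in each coordinate, then
$$|\langle\alpha,z\rangle-\langle\lambda',\hat y_t\rangle|\le\sigma\sqrt J+2\eta=2.5\eta.$$
The old centroid thus satisfies $\langle\alpha,z\rangle\ge-8.5\eta$, whereas every point of the new body satisfies $\langle\alpha,z\rangle\le-9.5\eta$.

By Grünbaum's theorem [19], a half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. So this call multiplies the potential by at most $1-1/e$. The total number of calls is therefore at most
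$$1+d\iota+3d\iota\log(3/\sigma)\le d\iota^2.\qquad∎$$

### G. Proof of Theorem 7

The run is admissible, and the abort rules enforce the sample bounds. Work on the event of Lemma 4, where no confidence set is empty and no episode is too long.

The bisection tests at most $\iota$ targets. Every round is a surprise or ends a call to Algorithm 1. By Lemmas 5 and 6, the number of rounds is at most $6d^2\iota^2+d\iota^3<J$. Hence the method does not abort.

The target $b_0=0$ is accepted, since rejection would imply that no policy satisfies $\mathbf V^\pi\ge\mathbf b$. The upper end of the bisection interval is always at least $V^\star$. The largest accepted target is therefore at least $V^\star-\eta$. Lemma 6 and $\varepsilon=14\eta$ give (6). ∎

### H. Proof of Proposition 9

Let $k=d-5$ and $A=\{-1,1\}^k$. Fix $\beta\in(0,1/4]$ and a hidden vector $z\in A$. A state $s^\circ$ pays $1-\gamma$ per step. Action $a$ keeps the process there with probability
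$$\gamma+(1-\gamma)\beta\langle a,z\rangle/k,$$
and otherwise leads to an absorbing state that pays nothing. The optimal value at $s^\circ$ is $U^\star=1/(1+\gamma-\gamma\beta)\in[1/2,1]$. The gap of action $a$ is $2\gamma(1-\gamma)\beta U^\star e(a,z)$, where $e(a,z)$ is the fraction of coordinates in which $a$ and $z$ differ.

Feed an output policy the history that stays at $s^\circ$ forever. This defines a random action sequence $(a_h)$ without reference to $z$. Let $q=\gamma(\gamma-(1-\gamma)\beta)$, so that $1-q\le\frac94(1-\gamma)$. Set $\hat a=a_h$ with probability $(1-q)q^h$. For every action sequence, the discounted probability of remaining at $s^\circ$ for $h$ steps is at least $q^h$. The value $U$ of the policy thus satisfies
$$U^\star-U\ge\tfrac29\,\beta\,\mathbb E\,e(\hat a,z).$$
If $U^\star-U\le\beta/45$ with probability at least $7/8$, then the overall mean of $e(\hat a,z)$ is at most $1/10+1/8<1/4$.

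Flipping one coordinate of $z$ changes the law of a sampled transition by at most $15\beta^2/(Hk^2)$ in KL divergence. If $N\le Hk^2/(30\beta^2)$, the chain rule and Pinsker's inequality bound the total variation distance between the two data laws by $1/2$. For uniform $z$, each coordinate of $\hat a$ is then wrong with probability at least $1/4$, a contradiction. Hence accuracy $\beta/45$ requires $N>Hk^2/(30\beta^2)$.

For part 1, start at $s^\circ$, treat the payment as reward, use a trivial constraint, and set $\beta=45\varepsilon$.

For part 2, treat the payment as utility. Add an initial state with zero signals, at which the first coordinate of the action chooses between $s^\circ$ and a new absorbing state. That state has discounted reward $1$ and discounted utility $U^\star-2\xi/\gamma\ge0$. All other rewards are zero. With $b_1=\gamma U^\star-\xi$, Assumption 2 holds.

A policy that chooses the new state with probability $p$ earns reward $\gamma p$. It is feasible exactly when
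$$(1-p)\gamma(U^\star-U)\le\xi(1-2p).$$
So $V^\star=\gamma/2$, and every feasible $\varepsilon$-optimal policy has $U^\star-U\le4\varepsilon\xi/\gamma^2\le16\varepsilon\xi$. Set $\beta=720\varepsilon\xi\le1/4$.

In both constructions, transitions and signals are linear in $a\mathbf 1\{s=s^\circ\}$ and five indicators: two for the initial choice and three for the other states. Thus Assumption 1 holds. ∎

### I. Proof of Theorem 10

The claim is trivial if $K\le d^6$. Otherwise let $\eta_l=2^{-l}$ for $l=0,\dots,\bar l$, where $\bar l$ is the first index with $\eta_{\bar l}\le d^3/\sqrt K$. Keep a separate record for each level $l$, with batch size $n_l$ from (4). All levels use the value of $\iota$ required for tolerance $\eta_{\bar l}$ and failure probability $\delta/(\bar l+1)$.

Choose $(v,\theta)$ with the largest $v$ in the intersection of the confidence sets of all levels. Run and record one round of $\pi_\theta$ at levels $0,1,\dots,\bar l$ in turn. At the first surprise, choose a new candidate and restart from level $0$. If no level gives a surprise, use $\pi_\theta$ for all remaining episodes. Allow at most $J$ candidates, and stop after $K$ episodes.

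The run at each level is admissible, so Lemmas 4 and 5 hold at all levels with probability at least $1-\delta$. The intersection then always contains the true pair, so $v\ge V^\star$. There are at most $6(\bar l+1)d^2\iota^2+1<J$ candidates.

A candidate that passes level $l$ satisfies
$$V^\star-V_0^{\pi_\theta}(\rho)\le v-V_0^{\pi_\theta}(\rho)\le7\eta_l.$$
Each episode at level $l$ therefore has regret at most $14\eta_l$; for $l=0$ this holds because values lie in $[0,1]$. The total regret is at most
$$14J\sum_{l\le\bar l}n_l\eta_l+7\eta_{\bar l}K\;\lesssim\;\frac{d^6\iota^{13}}{\eta_{\bar l}}+\eta_{\bar l}K\;=\;\tilde O(d^3\sqrt K).\qquad∎$$
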